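# Non-Linear Parametric Optimization with an Exponent Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a family of subsets of an $n$-element set over which integer weights can be minimized in polynomial time. Give each element a weight that is a concave function of $x\in\mathbb R^d$, and let $F(x)$ be the least weight of a member of $S$. Suppose that the weights are polynomials of degree $\delta$, and that $x$ ranges over a ball cut by at most $n$ concave inequalities of that degree. We find the exact maximum of $F$ in an expected $(d\delta)^{O(d)}n^{O(1)}$ real operations, root extraction included, whatever the coefficients. For problems such as max flow, the exponent of $n$ in Toledo's algorithm grows like $2^d$.

The bound follows from a randomized reduction that holds for all continuous concave weights on a compact convex domain. For $2\le r\le d\le n$, it maximizes $F$ by solving $n^{O(\log d/\log r)}$ explicit convex programs, each with $d^{O(r)}n^{O(1)}$ constraints.

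We also show that, for non-negative concave weights on such a domain and any constant $\alpha>1$, an $\alpha$-approximation algorithm for $S$ gives an $\alpha$-approximation of $\max F$ with $n^{O(1)}$ convex programs, in every dimension.

## 1 Introduction

Let $S\ne\emptyset$ and $S'$ be families of subsets of $\{1,\dots,n\}$, viewed as 0/1 vectors. Each is given by a polynomial algorithm that finds a lightest member for arbitrary integer weights. Let $C\subset\mathbb R^d$ be compact and convex, and let $W=(W_1,\dots,W_n)$ be continuous concave functions on $C$. We wish to maximize

$$F(x)=\min_{s\in S}s\cdot W(x)\quad\text{over}\quad \mathcal P=\{x\in C:\ u\cdot W(x)\ge0\text{ for all }u\in S'\}.\tag{1}$$

The parametric max flow, shortest path and spanning tree problems have this form. The number of operations should not depend on the numbers that define $W$.

The classical method is Megiddo's parametric search [17], which simulates an algorithm for $F$ at an unknown maximizer. Cohen and Megiddo [6] and Norton, Plotkin and Tardos [19] extended it to $d$ parameters with linear weights. An evaluator that takes $T_0$ steps then gives a maximizer in $T_0^{O(d)}$ steps. Toledo [21] treated polynomial weights, with the bound $O(T_0^{2^d})$, or $O(T_0(T_p\log P)^{2^d-1})$ given an evaluator with $P$ processors and parallel time $T_p$. See also Fernández-Baca [9]. Toledo asked whether the dependence on $d$ can be improved, and whether his approximation scheme for NP-hard functions of one parameter extends to several.

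Linear programming was recently shown to be strongly polynomial [20, 15]. This settles (1) when the weights are linear and the problem has a compact linear formulation, but it does not cover non-linear weights. The exact oracle algorithms of [10, 12, 7] require bounds on the encoding length or the conditioning of the constraints.

Our main result removes $d$ from the exponent of $n$. For polynomial weights of degree $\delta$, and $C$ a ball cut by at most $n$ concave inequalities of that degree, we solve (1) in an expected $(d\delta)^{O(d)}n^{O(1)}$ operations (Corollary 2). More generally, for arbitrary concave weights we reduce (1) to convex programs whose constraints are listed explicitly (Theorem 1).

We do not simulate the evaluator. The solution of an explicit relaxation has value at least $\max F$, and so does any convex combination of such solutions. We look for a combination that violates no constraint. A constraint violated at a Tverberg point of many solutions is violated at many of them. So if each solution shrinks the surviving sets of constraints a little, the Tverberg point shrinks them a lot. We apply this recursively twice, measuring a set of constraints first by its volume and then by the dimension of its rational points of small denominator.

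Several ingredients are borrowed. Lemma 3 adapts Clarkson's sampling algorithm [4]. Iterated Radon points are due to Clarkson et al. [5], and Lemma 1 is the construction of Miller and Sheehy [18]. Lemma 6 uses lattice reduction in the manner of Lenstra [14] and of Grötschel, Lovász and Schrijver [12].

Our second result, which is much easier, answers Toledo's second question for problems of the form (1) with non-negative weights and an explicit domain (Theorem 3). It combines a rescaling step with online gradient ascent [22] and approximate projections [11]. Kawase and Sumita [23] have related approximation results for explicitly listed objectives.

As in [21], we count arithmetic operations and comparisons on real numbers. We also count evaluations of $W$. Roots of univariate polynomials are needed only to solve the explicit programs. Toledo's theorem covers evaluators that are not of the form (1), and unbounded domains; ours does not. Our exact algorithm is Las Vegas, and we make no claim about the bit length of its algebraic numbers. We assume $2\le d\le n$, which can be arranged by padding.

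## 2 Explicit Programs and Violated Constraints

Write $y=(x,t)$ and $w(y)=(W(x),-t)$. Let $Z$ be the convex hull of the vectors $(s,1)$ for $s\in S$ and $(u,0)$ for $u\in S'$. We say that $y$ *violates* $z\in Z$ if $z\cdot w(y)<0$. For $x\in C$, the point $y$ violates no vertex of $Z$ exactly when $x\in\mathcal P$ and $t\le F(x)$. Since $z\ge0$, every function $z\cdot w(y)$ is concave.

**Definition** Fix $s_0\in S$. The *explicit program* of a finite list $L\subset Z$ is
$$\max\{t:\ x\in C,\ z\cdot w(x,t)\ge0\text{ for all }z\in L\cup\{(s_0,1)\}\}.$$

If an explicit program is infeasible, then $\mathcal P$ is empty and we halt. Otherwise its solution lies in the convex set $Y=\{(x,t):x\in C,\ t\ge\sup_{\mathcal P}F\}$. Every point $y$ that we construct is a convex combination of such solutions, so it lies in $Y$. It therefore suffices to construct one that violates no vertex of $Z$.

From now until Theorem 1, $n$ and $d$ denote the lengths of $w$ and $y$. Fix a power of two $r$ with $2\le r\le d$, and put
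$$T=(d+2)^2r,\qquad J=\big(3(d+2)^2\big)^r .$$
A set of size $T$ has at most $(eT/r)^r\le J$ subsets of size at most $r$.

**Lemma 1** *Given $y_1,\dots,y_T\in\mathbb R^d$, one can find in $Jn^{O(1)}$ operations a point that lies in the convex hulls of $r$ subfamilies with disjoint index sets.*

**Proof:** For $k=1,2,4,\dots,r$ we produce a point together with $k$ disjoint subfamilies, each of size at most $d+1$, whose hulls contain it. The subfamilies are drawn from a pool, which initially holds all $T$ points. For $k=1$ take any point of the pool.

For $2k$, run the procedure for $k$ a total of $d+2$ times. Compute a Radon partition of the $d+2$ results, with Radon point $y$. For each side of the partition and each $i\le k$, unite the $i$-th subfamilies of the points on that side. This gives $2k$ disjoint subfamilies whose hulls contain $y$. Prune each to $d+1$ points by Carathéodory's theorem, and return the other points to the pool.

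At most $(d+2)(d+1)(1+2+\dots+r/2)<T$ points are out of the pool at any time. The recursion has $(d+2)^{\log_2r}\le J$ leaves. ■

### 2.1 Rounding the Violated Set

The *denominator* of a rational point $z$ is the least $q\ge1$ for which $qz$ is integral, and its *lift* is $(qz,q)$. Points are affinely independent exactly when their lifts are linearly independent.

We need the following parameters. Let $g$ be the least integer with
$$2^g\ge\max\{(n+1)(J+1),\ 2^{n+1}(n+2)^3\},$$
and let $H=2^{8gr(n+1)}$. Let $K$ be the least integer with $J^K>2\,n!\,H^{n+1}$. Put
$$\theta=J^{-K-8rK-1},\qquad N=14n/\theta,\qquad D=N(n+1)!\,H^{n+1}.$$
Then $g$, $K$ and $\log D$ are $n^{O(1)}$. Let $G$ be the set of points of $[0,1]^n$ with denominator at most $D$.

We use the theorem of Frank and Tardos [10]. Given $w\in\mathbb R^n$ and an integer $Q$, it computes in $(n\log Q)^{O(1)}$ operations an integer vector $\bar w$, of bit length $(n\log Q)^{O(1)}$, such that $\bar w\cdot v$ and $w\cdot v$ have the same sign for every integer $v$ with $\|v\|_1<Q$. Apply it to $w(y)$ with $Q=nD+1$, and define
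$$V(y)=\{z:\ \bar w\cdot z\le-1/D\}.$$
A point of $G\cap Z$ lies in $V(y)$ exactly when $y$ violates it. Concavity now gives the one property of convex combinations that we need.

**Lemma 2** *If $y$ is in the convex hull of $y_1,\dots,y_k$, then $G\cap Z\cap V(y)\subseteq V(y_1)\cup\dots\cup V(y_k)$.*

Choose $p=n^{O(1)}$ so large that at most $2^p$ different sets $V(y)$ are possible. Each randomized step below fails with probability at most $2^{-p}$. We argue as if none fails, and account for failures at the end.

**Definition** A *cell* is the intersection of $Z$ with some sets $V(y)$.

Only $n^{O(1)}$ sets will enter any cell. By the equivalence of optimization and separation [12, Ch. 6], cells, cones over cells, and their sections by rational subspaces of polynomial size are rational polyhedra with polynomial separation algorithms. For a polytope $P$ of this kind, of dimension at most $n+1$, we use the following results.

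- In polynomial time one can test emptiness and membership and find the affine hull. Within the hull one can find a point $a$ and an ellipsoid $E$, centered at the origin, with $a+E\subseteq P\subseteq a+(n+2)^2E$ [12, Theorem 4.6.1 and Ch. 6].
- In randomized polynomial time one can estimate the volume of $P$ within a factor 2. In time $(n/\tau)^{O(1)}$ one can sample from $P$ within total variation distance $\tau$ of uniform [8, 16].

## 3 Amplifying a Small Gain

This section works with an abstract measure of the size of a cell. Its second argument absorbs the errors of approximate computation. We write $a_+=\max(a,0)$.

**Definition** A *gauge* of range $B$ assigns a number $\varphi(\sigma,b)\ge0$, non-decreasing in $b$, to each cell $\sigma$ and each integer $0\le b\le B$. For $b<B$ it must satisfy:

1. If $\sigma\cap G\subseteq\sigma_1\cup\dots\cup\sigma_i$ with $1\le i\le J$, then $\varphi(\sigma,b)\le\max_l\varphi(\sigma_l,b+1)$.
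2. A number between $\varphi(\sigma,b)$ and $\varphi(\sigma,b+1)$ can be computed in randomized polynomial time.

**Definition** A *task* is a triple $(\varphi,\sigma,b)$. A point $y$ has *gain* $(k,c)$ on it if
$$\varphi(\sigma\cap V(y),b)\le\big(\varphi(\sigma,b+c)-k\big)_+ .$$
A *$(k,c)$-solver* takes a list of tasks, each with $b+c$ in the range of its gauge, and returns one point of $Y$ that has gain $(k,c)$ on all of them.

Different tasks in a list may use different gauges from a fixed class. Put $m=8(d+2)Jp$. We first lengthen the lists that a solver accepts, and then trade the extra length for gain.

**Lemma 3** *A $(k,c)$-solver for lists of length $m$ gives a $(k,c+3)$-solver for lists of length $Jm$, which calls it $d+2$ times.*

**Proof:** Call $y$ *good* for a task $(\varphi,\sigma,b)$ if it has gain $(k,c)$ on the shifted task $(\varphi,\sigma,b+2)$. This depends on $y$ only through $V(y)$. To test $y$, compute
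$$a\in[\varphi(\sigma\cap V(y),b+1),\ \varphi(\sigma\cap V(y),b+2)],\qquad a'\in[\varphi(\sigma,b+c+2),\ \varphi(\sigma,b+c+3)].$$
Say that $y$ *passes* if $a\le(a'-k)_+$. A good point passes, and a point that passes satisfies
$$\varphi(\sigma\cap V(y),b+1)\le(\varphi(\sigma,b+c+3)-k)_+ .\tag{2}$$

We run $d+2$ rounds. In round $i$ we draw $m/2$ tasks independently and uniformly, and add every task whose test failed in an earlier round. We call the solver on the shifted versions of these tasks, obtain $y_i$, and test $y_i$ on all the tasks.

A fixed set of more than $m/(2(d+2))$ tasks is missed by the sample with probability at most $\exp(-m/(4(d+2)J))=e^{-2p}$. Take a union bound over the $2^p$ possible sets $V(y_i)$. Since $y_i$ is good for the whole sample, it is good for all but $m/(2(d+2))$ tasks. Hence the lists never exceed $m$. Moreover, each task fails its test in at most one round.

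Return a Radon point $y$ of $y_1,\dots,y_{d+2}$. By Lemma 2, every point of $G\cap Z\cap V(y)$ lies in at least two of the sets $V(y_i)$. So for each task, $G\cap\sigma\cap V(y)$ is covered by the cells $\sigma\cap V(y_i)$ of the rounds that passed. Property 1 and (2) give gain $(k,c+3)$. ■

**Lemma 4** *A $(k,c)$-solver for lists of length $Jm$ gives an $(rk,rc+1)$-solver for lists of length $m$, which calls it $T$ times.*

**Proof:** We construct $y_1,\dots,y_T$ in turn. For a task $(\varphi,\sigma,b)$ and a set of indices $I$, write $\sigma_I=\sigma\cap\bigcap_{i\in I}V(y_i)$. To obtain $y_i$, call the solver on all the tasks
$$\big(\varphi,\ \sigma_I,\ b+1+(r-1-|I|)c\big),\qquad I\subseteq\{1,\dots,i-1\},\quad |I|<r .$$
There are at most $Jm$ of them. Return the point $y$ of Lemma 1.

Let $I=\{i_1<\dots<i_r\}$, and let $I_l$ consist of its first $l$ elements. The call that produced $y_{i_{l+1}}$ guarantees
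$$\varphi\big(\sigma_{I_{l+1}},\,b+1+(r-1-l)c\big)\le\big(\varphi(\sigma_{I_l},\,b+1+(r-l)c)-k\big)_+ .$$
Chaining these $r$ inequalities gives $\varphi(\sigma_I,b+1)\le(\varphi(\sigma,b+1+rc)-rk)_+$.

By Lemmas 1 and 2, each point of $G\cap\sigma\cap V(y)$ lies in $\sigma_I$ for some $I$ of size $r$. There are at most $J$ such sets, so property 1 completes the proof. ■

**Proposition 1** *Let $k$ be a power of $r$. A $(1,1)$-solver for lists of length $m$ gives a $(k,8k)$-solver for such lists. It makes $k^{O(\log d/\log r)}$ calls to the given solver, and performs $k^{O(\log d/\log r)}(Jn)^{O(1)}$ other operations.*

**Proof:** Lemmas 3 and 4 together turn a $(k,c)$-solver into an $(rk,rc+3r+1)$-solver for lists of the same length, using $r(d+2)^3$ calls. Since $r\ge2$, we have $(rc+3r+1)+7\le r(c+7)$. After $\ell$ levels, starting from $(1,1)$, the gain is therefore $(r^\ell,c)$ with $c+7\le8r^\ell$. The number of calls is $(r(d+2)^3)^\ell$. ■

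## 4 Reducing Volume

Let $U$ be an affine subspace of dimension $j$, spanned by points of $Z$ with denominators at most $H$. Choose $j$ coordinates that parametrize $U$, and use them to identify $U\cap Z$ with a subset of $[0,1]^j$. Volumes below refer to these coordinates; for $j=0$ a point has volume 1.

The *grid* of $U$ consists of its points whose chosen coordinates are multiples of $1/N$. Apply Cramer's rule to the lifts of the spanning points. It shows that grid points have denominator at most $N(j+1)!H^{j+1}\le D$, so those in $Z$ belong to $G$.

For a convex set $P\subseteq Z$, let $\mu(P)$ be $N^{-j}$ times the number of grid points in $P$. Then
$$|\mu(P)-\operatorname{vol}(P\cap U)|\le3j/N .\tag{3}$$
To see this, replace summation by integration one coordinate at a time. Each axis-parallel line meets $P$ in an interval, so each replacement changes the total by at most $(1+1/N)^{j-1}/N\le3/N$. Note also that $\mu(P)\le3$ and $7j/N\le\theta/2$.

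Define
$$\varphi_U(\sigma,b)=\Big(\frac{\log_J\mu(\sigma)+K+b}{16}\Big)_+,\qquad 0\le b\le8rK,$$
where $\log_J0=-\infty$.

**Lemma 5** *Each $\varphi_U$ is a gauge. These gauges have a $(1,1)$-solver for lists of length $m$, which solves one explicit program with $(Jn)^{O(1)}$ constraints and performs $(Jn)^{O(1)}$ other operations.*

**Proof:** Property 1 holds because $\mu$ is subadditive and counts only points of $G$.

For property 2, compute $v$ between $\operatorname{vol}(\sigma\cap U)$ and twice that volume, and put $\tilde\mu=v+3j/N$. By (3), $\mu(\sigma)\le\tilde\mu\le3\max(\mu(\sigma),\theta)$. Round $\log_J\tilde\mu$ up to a multiple of $1/2$, and substitute it for $\log_J\mu(\sigma)$ in the definition of $\varphi_U(\sigma,b)$. The result is at least $\varphi_U(\sigma,b)$. Since $3\sqrt J\le J$, it is at most $\varphi_U(\sigma,b+1)$ if $\mu(\sigma)\ge\theta$, and it is zero otherwise.

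For gain $(1,1)$ it suffices to achieve, for every task,
$$\mu(\sigma\cap V(y))\le\max\big(J^{-15}\mu(\sigma),\ \theta\big).\tag{4}$$
If $\sigma\cap U$ has volume zero, this follows from (3). Otherwise draw $16pJ^{15}$ independent points of $\sigma\cap U$, each within distance $J^{-15}/8$ of uniform. Round them down to the grid, and keep those that remain in $\sigma$. Let $y$ solve the explicit program of all points kept, over all the tasks. None of these points lies in $V(y)$.

Fix a possible set $V$ for which (4) fails, and let $P=\sigma\cap V\cap U$. The set $P'=\{a: a+[0,1/N]^j\subseteq P\}$ is convex. Its volume is at least $\operatorname{vol}P-j/N$, since eroding by one side of the cube removes at most $1/N$ from each line parallel to that side. By (3), a uniform point of $\sigma\cap U$ is rounded into $P$ with probability at least
$$\frac{\mu(P')}{\operatorname{vol}(\sigma\cap U)}\ \ge\ \frac{\mu(P)-7j/N}{\mu(\sigma)+3j/N}\ \ge\ \frac{\mu(P)}{4\mu(\sigma)}\ \ge\ \frac{J^{-15}}4 .$$
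Each of our samples thus lands in $P$ with probability at least $J^{-15}/8$, and all miss it with probability at most $e^{-2p}$. A union bound over $V$ proves (4). ■

**Proposition 2** *Given at most $m$ subspaces $U$ as above, one can find $y\in Y$ such that, for each of them, the points of $Z\cap U\cap V(y)$ with denominator at most $H$ do not span $U$. This takes $n^{O(\log d/\log r)}$ explicit programs and $n^{O(\log d/\log r)}J^{O(1)}$ other operations.*

**Proof:** Let $k$ be the least power of $r$ with $k\ge K$. Apply Lemma 5 and Proposition 1 to the tasks $(\varphi_U,Z,0)$. We have $\varphi_U(Z,8k)\le(1+K+8k)/16\le k$. Therefore $\varphi_U(Z\cap V(y),0)=0$, that is, $\mu(Z\cap V(y))\le J^{-K}$.

Suppose that $Z\cap U\cap V(y)$ contained $j+1$ affinely independent points with denominators at most $H$. Their simplex would have volume at least $1/(j!H^{j+1})>2J^{-K}$. By (3) this gives $\mu(Z\cap V(y))>J^{-K}$, a contradiction. ■

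## 5 Reducing Dimension

For $0\le b\le8r(n+1)$, let $\psi(\sigma,b)$ be the largest number of affinely independent points of $\sigma$ with denominators at most $2^{gb}$. Thus $\psi\le n+1$, and $\psi(\sigma,0)=0$ exactly when $\sigma$ contains no vertex of $Z$.

**Lemma 6** *Given a cell $\sigma$ and $b<8r(n+1)$, one can find in polynomial time a possibly empty set of affinely independent points of $\sigma$, with denominators at most $2^{g(b+1)}$, whose affine hull contains every point of $\sigma$ with denominator at most $2^{gb}$.*

**Proof:** Let $\Gamma$ be the convex hull of the origin and $2^{gb}(\sigma\times\{1\})$. It contains the lifts of all the points that we must capture. We maintain a linear subspace $L$ that contains every integer point of $\Gamma$, starting with $\mathbb R^{n+1}$. Put $\rho=(n+2)^2$ and $R=2^{n+1}\rho$.

In each iteration, first replace $L$ by the linear hull of $\Gamma\cap L$. If this is zero, return the empty set. Otherwise find $a$ and $E$ with $a+E\subseteq\Gamma\cap L\subseteq a+\rho E$. Since $0\in\Gamma\cap L$, we have $\Gamma\cap L\subseteq2\rho E$.

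Compute an LLL-reduced basis $v_1,\dots,v_j$ of $L\cap\mathbb Z^{n+1}$ in the norm with unit ball $E$, and let $v_i^*$ be its Gram–Schmidt vectors [13]. Let $l$ be the largest index with $\|v_l^*\|\le2\rho$, or $0$ if there is none. Every lattice vector outside the span of $v_1,\dots,v_l$ has norm greater than $2\rho$. Also, since the basis is reduced, $\|v_i\|\le2^{(l-1)/2}\|v_l^*\|\le R$ for $i\le l$.

If $l<j$, replace $L$ by the span of $v_1,\dots,v_l$ and repeat. The dimension has dropped. Since $E\subseteq\Gamma-\Gamma$, these vectors have entries at most $R2^{gb}$, so bit lengths do not accumulate between iterations.

If $l=j$, put $\lambda=(n+2)R\le2^g$. Round the coordinates of $\lambda a$ in the basis, obtaining a lattice point $v$ within distance $(n+1)R/2$ of $\lambda a$. The points $v,v+v_1,\dots,v+v_j$ lie in $\lambda a+\lambda E\subseteq\lambda\Gamma$, and they span $L$. Choose a basis of $L$ among them, and divide each vector by its last coordinate. This gives the required points of $\sigma$. ■

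**Lemma 7** *The function $\psi$ is a gauge. It has a $(1,1)$-solver for lists of length $m$ that uses Proposition 2 once.*

**Proof:** Property 2 is Lemma 6.

For property 1, let $k=\psi(\sigma,b)\ge1$. Let $v_1,\dots,v_k$ be the lifts of $k$ affinely independent points of $\sigma$ with denominators at most $2^{gb}$. For each $c\in\{1,\dots,J+1\}^k$, dividing $\sum c_iv_i$ by its last coordinate gives a convex combination of these points. Its denominator is at most $(n+1)(J+1)2^{gb}\le2^{g(b+1)}$. It therefore lies in $\sigma\cap G$, and hence in some $\sigma_l$.

If $\psi(\sigma_l,b+1)<k$, the vectors $c$ that lead into $\sigma_l$ lie in a proper subspace of $\mathbb R^k$. There are then at most $(J+1)^{k-1}$ of them. At most $J$ such sets cannot cover all $(J+1)^k$ vectors. So $\psi(\sigma_l,b+1)\ge k$ for some $l$.

For the solver, apply Lemma 6 to each task $(\psi,\sigma,b)$. If it returns no points, then $\psi(\sigma,b)=0$ and every $y$ has the required gain. Otherwise let $U$ be the affine hull of the returned points, so that $\dim U+1\le\psi(\sigma,b+1)$. Apply Proposition 2 to all these subspaces together. The points of $\sigma\cap V(y)$ with denominator at most $2^{gb}$ lie in $U$ and do not span it. Hence
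$$\psi(\sigma\cap V(y),b)\le\dim U\le\psi(\sigma,b+1)-1 .\qquad■$$

The algorithm is now complete. Let $k$ be the least power of $r$ with $k\ge n+1$, and apply Lemma 7 and Proposition 1 to the single task $(\psi,Z,0)$. The resulting point $y\in Y$ has $\psi(Z\cap V(y),0)=0$. It violates no vertex of $Z$, so it is optimal.

**Running time analysis.** There are two nested recursions, each with $n^{O(\log d/\log r)}$ calls, and $J=d^{O(r)}$. Each recursion has $O(\log n)$ levels, and each level adds at most $r+1$ halfspaces to a cell. So cells have polynomial descriptions, as we assumed.

A run has at most $2^{O(n\log n)}p^{O(1)}$ randomized steps. If $p$ is a large enough polynomial, all of them succeed with probability at least $1/2$. We abort a run if a list overflows. We check the final point by minimizing its rounded vector $\bar w$ over the vertices of $Z$, and start again if the minimum is negative. Membership in $Y$ does not depend on the random choices, so the answer is always correct.

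Returning to the original $n$ and $d$, and rounding $r$ down to a power of two, we have proved the following.

**Theorem 1** *Consider problem (1), with $C$ compact and convex, continuous concave weights, and polynomial minimization algorithms for $S$ and $S'$. For $2\le r\le d\le n$, a Las Vegas algorithm either finds a maximizer of $F$ on $\mathcal P$ or reports that $\mathcal P=\emptyset$. In expectation it solves $n^{O(\log d/\log r)}$ explicit programs, each with $d^{O(r)}n^{O(1)}$ constraints, and performs $d^{O(r)}n^{O(\log d/\log r)}$ other operations. All implied constants are independent of $d$, $C$ and $W$.*

Taking $r$ near $d^{\varepsilon}$ gives $n^{O(1/\varepsilon)}$ programs of size $2^{O(d^\varepsilon\log d)}n^{O(1)}$. Taking $r$ near $\min(d,\log n/\log\log n)$ bounds the whole reduction by $n^{O(1+\log d/\log\log n)}$. In particular, the reduction is polynomial whenever $d$ is polylogarithmic in $n$.

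**Corollary 2** *Suppose in addition that $C$ is the part of a given ball where at most $n$ given polynomials are non-negative. Suppose that these polynomials and the weights are concave on the ball and have degree at most $\delta$, where $\delta\ge2$. Then (1) can be solved in an expected $(d\delta)^{O(d)}n^{O(1)}$ arithmetic operations, comparisons and root extractions.*

**Proof:** Take $r=d$. It remains to solve the explicit programs. Keep the ball and the constraint $(s_0,1)$ in every subproblem, and break ties by maximizing $(t,x_1,\dots,x_d)$ lexicographically. By Helly's theorem, this is an LP-type problem of combinatorial dimension $O(d)$ [1].

Clarkson's algorithm [4] reduces it to violation tests and to subproblems with $O(d^2)$ constraints. Their expected number is polynomial in $d$ and the length of the list. Each subproblem needs $d+1$ polynomial optimizations over a set defined by $O(d^2)$ polynomials in $d+1$ variables. Each of these costs $(d\delta)^{O(d)}$ operations [2, §14.2]. ■

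## 6 When the Evaluation Is Only Approximate

In this section $S\subseteq\{0,1,\dots,n\}^n$ is non-empty, $S'=\emptyset$, $C\neq\emptyset$, and $W\ge0$ on $C$. Write $f(w)=\min_{s\in S}s\cdot w$ and $M=\max_CF$. We are given an algorithm $\mathcal A$ that, for any real $w\ge0$, returns $s\in S$ with $s\cdot w\le\alpha f(w)$. A *convex call* maximizes a non-negative combination of the $W_e$ over $C$.

**Theorem 3** *Under these assumptions, for $0<\varepsilon\le1$ one can deterministically find $x\in C$ and a number $m^*$ with*
$$M\le m^*\le(1+\varepsilon)\,\alpha F(x).$$
*The number of convex calls, calls to $\mathcal A$, and operations on real numbers and points of $C$ is polynomial in $n$, $\alpha$ and $1/\varepsilon$. If $S\subseteq\{0,1\}^n$ and $\alpha>1$, the factor $1+\varepsilon$ can be removed, with $1/(\alpha-1)$ in place of $1/\varepsilon$ in the bound.*

**Proof:** Let $x_e$ maximize $W_e$, put $a_e=W_e(x_e)$, and let $\bar x$ be the mean of the $x_e$. By concavity and non-negativity, $W(\bar x)\ge a/n$. Hence $\tau=\mathcal A(a)\cdot a$ satisfies $M\le\tau\le\alpha nM$. If $\tau=0$ we are done. Otherwise scale $W$ so that $\tau=1$, which gives $1/(\alpha n)\le M\le1$.

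Put $\beta=\varepsilon/4$ and $h=n/\beta$. Define $u_e(x)=W_e(x)$ if $a_e\le h$, and $u_e(x)=1$ otherwise. Let
$$\Omega=\{w:\ 0\le w\le u(x)\text{ for some }x\in C\}.$$
We store every $w\in\Omega$ with such a *witness* $x$. The set $\Omega$ is convex, and its squared diameter is at most $\Delta=nh^2$. One convex call maximizes any linear function over it: maximize the terms with positive coefficients, and set the other coordinates to zero.

The set $\Omega$ has two further properties. First, if $x^*$ maximizes $F$, then $w^*=u(x^*)$ has $f(w^*)\ge M$, because any $s$ that uses an altered coordinate has weight at least 1. Second, if $w$ has witness $x$, then
$$W\big((1-\beta)x+\beta\bar x\big)\ge(1-\beta)w .\tag{5}$$
On the altered coordinates this holds because $\beta a_e/n>1$.

Let $\eta=\beta/(\alpha n(n^3+2))$ and $w_1=0$. In round $i$, compute $s_i=\mathcal A(w_i)$ and $v=w_i+\eta s_i$. Starting from $w=w_i$, repeat the following step. Find $w'\in\Omega$ that maximizes $(v-w)\cdot w'$. If $(v-w)\cdot(w'-w)\le\eta^2$, stop and put $w_{i+1}=w$. Otherwise add $(\eta^2/\Delta)(w'-w)$ to $w$.

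Each such move lowers $\|v-w\|^2$ by at least $\eta^4/\Delta$. Initially this quantity is at most $\eta^2n^3$, so the loop has polynomial length. The stopping rule gives
$$\|w_{i+1}-w^*\|^2\le\|v-w^*\|^2+2\eta^2\le\|w_i-w^*\|^2-2\eta\,s_i\cdot(w^*-w_i)+\eta^2(n^3+2).$$
If $s_i\cdot w_i<(1-\beta)M$, then $s_i\cdot(w^*-w_i)>\beta/(\alpha n)$, and the squared distance falls by at least $\eta^2$. This cannot happen in all of the first $\lfloor\Delta/\eta^2\rfloor+1$ rounds.

Among these rounds choose the one with the largest $s_i\cdot w_i$, and put $m^*=s_i\cdot w_i/(1-\beta)$. Then $m^*\ge M$. The point $x$ obtained from $w_i$ in (5) has
$$F(x)\ge(1-\beta)f(w_i)\ge(1-\beta)^2m^*/\alpha\ge m^*/((1+\varepsilon)\alpha).$$

For 0/1 families we first improve $\mathcal A$. Run it $n$ times, each time with one weight set to zero, and keep the answer that is lightest under the true weights. If $f(w)>0$, an optimal set has an element $e$ with $w_e\ge f(w)/n$. The run that zeroes $e$ returns a set of true weight at most
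$$w_e+\alpha(f(w)-w_e)\le\alpha(1-\varepsilon)f(w),\qquad\varepsilon=\frac{\alpha-1}{\alpha n}.$$
If $f(w)=0$, the original algorithm is already exact, so we include its answer too. Apply the first part to the improved algorithm with this $\varepsilon$, and use $(1+\varepsilon)(1-\varepsilon)\le1$. ■

With the domain and weights of Corollary 2, a convex call takes an expected $(d\delta)^{O(d)}n^{O(1)}$ operations. With linear weights and an explicit polytope $C$, it is a linear program. By [20, 15], the total is then polynomial in both $n$ and $d$.

## 7 Applications

In the following examples the edge weights and the set $C$ are as in Corollary 2. In the first three, the exact maximum is found in an expected $(d\delta)^{O(d)}n^{O(1)}$ operations.

**Max flow.** Let $S$ consist of the edge sets that meet every source–sink path, and let $S'$ consist of the single edges. To minimize arbitrary weights over $S$, take all negative edges and solve a minimum cut problem on the rest. Then $\mathcal P$ is the set of parameters with non-negative capacities, and $F$ is the value of a maximum flow.

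**Shortest paths.** In a directed graph, let $S$ consist of the 0/1 source–sink flows of value one, and $S'$ of the 0/1 circulations. Both minimizations are minimum cost flow problems. Then $\mathcal P$ is the set of parameters with no negative cycle, and $F$ is the distance.

**Trees, matchings and matroids.** Take $S'=\emptyset$. Let $S$ be the spanning trees of a graph, its perfect matchings, or the common bases of two matroids. Nothing is required of the underlying algorithm except a polynomial running time on integer weights.

**Traveling salesman.** Suppose that the lengths are non-negative on $C$, and let $S\subseteq\{0,1,2\}^n$ describe the connected spanning Eulerian multigraphs on $v$ vertices. Where the lengths form a metric, $F$ is the length of an optimal tour. Christofides' algorithm [3], run on the shortest-path metric, has ratio $3/2-1/v$, since a minimum spanning tree costs at most $1-1/v$ times the tour. Theorem 3 with $\varepsilon=1/(2v)$ gives a $3/2$-approximation of $\max F$ for any number of parameters. Toledo obtained this ratio for one parameter.

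## 8 Conclusions and Open Problems

For combinatorial problems of the form (1), the dimension need not appear in the exponent of the running time. With polynomial weights, the factor $(d\delta)^{O(d)}$ is of the same form as the cost of the explicit programs that we solve. Three questions remain.

- Do polynomially many explicit programs of polynomial size suffice for the exact problem, for all $d$ and all concave weights?
- Can Theorem 1 be made deterministic?
- Can the algebraic numbers in Corollary 2 be kept small enough to give a similar bound on bit operations?

## References

[1] N. Amenta, Helly-type theorems and generalized linear programming, *Discrete Comput. Geom.* **12** (1994), 241–261.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Technical Report, Carnegie-Mellon University, 1976.

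[4] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42** (1995), 488–499.

[5] K.L. Clarkson, D. Eppstein, G.L. Miller, C. Sturtivant and S.-H. Teng, Approximating center points with iterative Radon points, *Int. J. Comput. Geom. Appl.* **6** (1996), 357–377.

[6] E. Cohen and N. Megiddo, Maximizing concave functions in fixed dimension, Research Report RJ 7656, IBM Almaden, 1990.

[7] D. Dadush, L.A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, *Proc. SODA*, 2022; arXiv:2606.11820.

[8] M. Dyer, A. Frieze and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38** (1991), 1–17.

[9] D. Fernández-Baca, On nonlinear parametric search, *Algorithmica* **30** (2001), 1–11.

[10] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7** (1987), 49–65.

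[11] D. Garber and B. Kretzu, New projection-free algorithms for online convex optimization with adaptive regret guarantees, *Proc. COLT*, 2022.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] A.K. Lenstra, H.W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* **261** (1982), 515–534.

[14] H.W. Lenstra, Integer programming with a fixed number of variables, *Math. Oper. Res.* **8** (1983), 538–548.

[15] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[16] L. Lovász and M. Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* **4** (1993), 359–412.

[17] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *J. ACM* **30** (1983), 852–865.

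[18] G.L. Miller and D.R. Sheehy, Approximate centerpoints with proofs, *Comput. Geom.* **43** (2010), 647–654.

[19] C.H. Norton, S.A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, *J. Algorithms* **13** (1992), 79–98.

[20] OpenAI, manuscript giving a strongly polynomial algorithm for linear programming, 2026; described in [15].

[21] S. Toledo, Maximizing non-linear concave functions in fixed dimension, *Proc. 33rd FOCS*, 1992.

[22] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. ICML*, 2003.

[23] Y. Kawase and H. Sumita, Randomized strategies for robust combinatorial optimization, arXiv:1805.07809, 2018.
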